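# A classification of superlative index formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe all analytic two-period index formulas that are exact for a flexible family of homogeneous utility functions. For three or more goods, each of them is given in suitable local coordinates by the same bilinear equation as Fisher's formula. Fisher's formula is the only one that solves the Afriat–Varian system and does not depend on the units and the order of the goods.

## 1. Introduction

The economic theory of index numbers assumes that purchases maximize a positively homogeneous utility function. This function is the volume index, and its dual gauge is the price index. The Afriat–Varian theorem [1] tells when market statistics admit such a pair of indices, and A. Shananin and S. Tarasov [2] showed when both can be chosen smooth. Smoothness does not determine their values. For two observations, any ratio of price levels strictly between the Paasche and Laspeyres numbers remains possible. In practice the value is chosen by a formula.

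In 1926 A. Konüs and S. Byushgens [3] found that Fisher's formula gives the exact value when the price index is the square root of a quadratic form. In 1976 W. E. Diewert [4] called a formula *superlative* if it is exact for a family of indices that can match any given one to the second order. He proved this property for the Törnqvist formula and for the quadratic means of order $r$, and it became the standard economic argument for choosing a formula. Further exact formulas were derived from quadratic identities [5, 6] and from normalized quadratic functions [7].

All these results start from a functional form, so they do not tell which other superlative formulas exist. The choice matters: R. Hill [8] showed that superlative formulas may differ widely and may leave the Paasche–Laspeyres interval. W. Barnett and K.-H. Choi [9] took up the problem of the complete class, using a definition based on second order approximation. Corollary 3 below shows that exactness requires more than such approximation.

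*The question of this paper is to find all superlative formulas, and among them all those that agree with revealed preference.* We answer it for real analytic formulas and three or more goods.

- Theorem 1 gives the general local form of a superlative formula.
- Theorem 2 lists those that solve the Afriat–Varian system. There are four families, and only Fisher's formula is independent of the units and the order of the goods.
- Theorem 3 drops the Afriat–Varian system and lists those that are independent of the units, the order and the splitting of goods. They form a two-parameter family and a one-parameter family.

The main observation is that the cubic Taylor term of a formula is a symplectic connection, for which the exact indices are totally geodesic. Theorem 1 then follows from results of I. Vaisman [10] and of M. Cahen, S. Gutt and L. Schwachhöfer [11], which are stated below. Theorems 2 and 3 do not depend on these results.

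## 2. Notation

Let $n\ge2$ be the number of goods and $m=n-1$. Scalar products are written as $pq$. An *observation* is a pair $w=(p,q)$ of positive vectors of prices and purchases. Its budget shares are $s_i=p_iq_i/(pq)$. The second observation is marked by a prime. The Laspeyres and Paasche numbers are
$$L=\frac{p'q}{pq},\qquad \Pi=\frac{p'q'}{pq'},$$
and Fisher's formula is $\sqrt{L\Pi}$.

A *price index* is a germ, at a positive price vector, of a $C^2$ function $P$ that is homogeneous of degree one, has $\nabla P>0$, and has a negative semidefinite Hessian of rank $m$. The rank condition means that the dual volume index is also $C^2$. The *2-jet* of $P$ consists of its value, gradient and Hessian at the base point. We use germs because flexible forms such as the translog are concave only locally.

A *formula* is a positive real analytic function of two observations such that, for all positive factors,
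$$I(\lambda p,\mu q,\lambda'p',\mu'q')=(\lambda'/\lambda)\,I(p,q,p',q').$$
A *local formula* is defined only when the relative prices and shares of both observations are close to given ones.

**Definition 1.** A formula is *exact* for $P$ if
$$I(p,\nabla P(p),p',\nabla P(p'))=P(p')/P(p)$$
for all $p,p'$ near the base point. We then also call $P$ exact. The formula is *superlative* if every 2-jet of a price index is the 2-jet of an exact one. For a local formula, only the jets in its domain are required.

Let $C$ be the manifold of observations with $pq=1$. It carries the form $\theta=q\,dp$ and the flow $g_\tau(p,q)=(e^\tau p,e^{-\tau}q)$. The form $\theta$ vanishes on
$$\Gamma_P=\{(p,\nabla P(p))\mid P(p)=1\}\subset C.$$
Exactness means that $I=1$ on $\Gamma_P\times\Gamma_P$.

On $\mathbf R^{2n}$ put $\Omega((v_1,v_2),(v_1',v_2'))=v_2v_1'-v_1v_2'$. A subspace of a symplectic space is *Lagrangian* if it has half the dimension and the form vanishes on it. A cubic form and its symmetric trilinear form are denoted by the same letter.

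## 3. Linearization theorem

Fisher's formula equals one on a pair of points of $C$ exactly when $qp'-pq'=0$. The next definition retains this structure.

**Definition 2.** A *canonical chart* is an analytic map $\Phi$ from a flow-invariant open subset of $C$ to $\mathbf R^{2n}$, together with a linear group $e^{\tau A}$ preserving $\Omega$, such that
$$\Phi(g_\tau w)=e^{\tau A}\Phi(w),\qquad \Omega(\Phi,d\Phi)=\theta .$$

Evaluating the second identity along the flow gives $\Omega(\Phi,A\Phi)=1$. Hence, for $w'$ near $w$, the equation
$$\Omega\big(\Phi(w),e^{-\tau A}\Phi(w')\big)=0\tag{1}$$
has a unique small root $\tau$, and $I_\Phi=e^\tau$ is a local formula. The chart $\Phi=(p,q)/\sqrt2$ gives Fisher's formula.

**Theorem 1 (Linearization).** *Let $I$ be a formula and $n\ge3$. The following statements are equivalent.*

1. *$I$ is superlative.*
2. *Every $w\in C$ lies in the domain of a canonical chart $\Phi$ such that $I=I_\Phi$ near $(w,w)$.*

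*In this case $P$ is exact if and only if $\Phi(\Gamma_P)$ lies in a Lagrangian subspace.*

We need three lemmas. They hold for all $n\ge2$, and the first two apply also to local formulas.

For $i\le m$ put $x_i=\log(p_i/p_n)$ and $y_i=s_i$. Let $M$ be the set of all $\xi=(x,y)$. Then $(\xi,\log p_n)$ are coordinates on $C$, and $\theta=y\,dx+d\log p_n$. The form $\omega=\frac12d\theta$ is symplectic on $M$.

A price index is described by $f(x)=\log P(e^{x_1},\dots,e^{x_m},1)$, and $\Gamma_P$ projects onto the graph $y=\nabla f(x)$. At a given $\xi$, the possible Hessians $S=D^2f$ form the open set $S<\operatorname{diag}(y)-yy^T$. Put $h=x'-x$ and $k=y'-y$, and define $E$ by
$$\log I=\log(p_n'/p_n)+(y+k/2)h+E(\xi;h,k).$$
Exactness becomes
$$f(x+h)-f(x)-(y+k/2)h=E(\xi;h,k),\tag{2}$$
where $y=\nabla f(x)$ and $k=\nabla f(x+h)-y$. Let $E_j$ be the Taylor term of degree $j$ in $(h,k)$. We call $K=-12E_3$ the *cubic term* of $I$.

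**Lemma 1 (Cubic Term).** *If $I$ is superlative, then $E_0=E_1=E_2=0$. Every exact $f$ is analytic and satisfies*
$$D^3f(h_1,h_2,h_3)=K_\xi(\hat h_1,\hat h_2,\hat h_3),\qquad \hat h=(h,Sh).\tag{3}$$

**Proof.** The left side of (2) is $o(\|h\|^2)$, and $k=Sh+o(\|h\|)$. Hence $E_0=0$ and $E_1(h,Sh)=0$. The pairs $(h,Sh)$ with $h\neq0$ fill an open set, so $E_1=0$. The same argument then gives $E_2=0$.

Differentiate (2) in $x$, keeping $x+h$ fixed. The result is $k-Sh=R(h,k)$, where $R$ is analytic and of order at least two. By the implicit function theorem $k$ is analytic in $h$, so $f$ is analytic. Finally, the left side of (2) equals $-\frac1{12}D^3f(h,h,h)+O(\|h\|^4)$, which gives (3). ∎

Let $D$ be the ordinary derivative in the coordinates $\xi$. Define a connection $\mathcal D$ on $M$ by
$$2\omega(\mathcal D_XY,Z)=2\omega(D_XY,Z)-K(X,Y,Z).$$
It is analytic. Since $K$ is symmetric, it has no torsion and preserves $\omega$. Such connections are called *symplectic*.

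The graph of $\nabla f$ has Lagrangian tangent planes, and on it
$$2\omega(D_{\hat h_1}\hat h_2,\hat h_3)=D^3f(h_1,h_2,h_3).$$
So (3) says that $\mathcal D_{\hat h_1}\hat h_2$ is tangent to the graph. Thus *the graphs of exact indices are totally geodesic*.

**Lemma 2 (Uniqueness).** *Let $I$ be superlative.*

1. *An exact index is determined by its 2-jet.*
2. *If a formula $\tilde I$ is exact for all indices that are exact for $I$, then $\tilde I=I$.*
3. *A superlative formula with the same cubic term as $I$ coincides with $I$.*

*For local formulas the equalities hold near the diagonal.*

**Proof.** Along every line, (3) is a system of ordinary differential equations for $(f,\nabla f,D^2f)$. This proves the first claim.

For the second, fix $\xi$ and put $\Delta(\xi')=\log(\tilde I/I)$. This function vanishes on all exact graphs through $\xi$. Let $\exp_\xi$ be the exponential map of $\mathcal D$. For each $V=(h,Sh)$ we get $\Delta(\exp_\xi\tau V)=0$ for small $\tau$. These $V$ fill an open set, so every Taylor term of $\Delta\circ\exp_\xi$ vanishes. Hence $\Delta=0$ by analyticity.

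In the third claim, both formulas have the same system (3) and therefore the same exact indices. Now apply the second claim. ∎

**Lemma 3 (Lagrangian Subspaces).** *Let $\Phi$ be a canonical chart. Every 2-jet in its domain belongs to a price index $P$ such that $\Phi(\Gamma_P)$ lies in a Lagrangian subspace. In particular, $I_\Phi$ is superlative.*

**Proof.** Differentiating $\Omega(\Phi,d\Phi)=\theta$ gives $2\Omega(d\Phi X,d\Phi Y)=d\theta(X,Y)$. No nonzero vector lies in the kernels of both $\theta$ and $d\theta$. So $\Phi$ is a local diffeomorphism into the hypersurface
$$\Sigma=\{v\mid\Omega(v,Av)=1\}.$$

Let $P_0$ have the given jet, with base point $w\in\Gamma_{P_0}$. Put
$$\Lambda=\mathbf R\,\Phi(w)+d\Phi(T_w\Gamma_{P_0}).$$
The form $\Omega$ vanishes on $\Lambda$, because $\theta$ and $d\theta$ vanish on $\Gamma_{P_0}$. The vector $\Phi(w)$ is transversal to $\Sigma$. Hence $\Lambda$ is Lagrangian, and near $w$ the set $\Gamma=\Phi^{-1}(\Lambda)$ is a manifold with the same tangent space as $\Gamma_{P_0}$.

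It follows that $\Gamma$ projects diffeomorphically onto a hypersurface in the space of prices. On $\Gamma$ we have $q\,dp=0$ and $pq=1$. So this hypersurface is the unit level set of a homogeneous function $P$, and $\Gamma=\Gamma_P$. The tangent space determines the Hessian, so $P$ has the required jet. By (1), $I_\Phi=1$ on $\Gamma\times\Gamma$. ∎

We use two known facts about symplectic connections in dimension $2m\ge4$.

**(A)** (Vaisman [10]; see [11, Section 1].) The tensor $\omega(R(X,Y)Z,U)$, where $R$ is the curvature, is skew in $X,Y$, symmetric in $Z,U$, and has zero cyclic sum in $X,Y,Z$. Under the symplectic group, the space of such tensors is a direct sum $\mathcal E\oplus\mathcal W$ of two irreducible subspaces. Here $\mathcal E$ consists of the tensors
$$2\omega(X,Y)r(Z,U)+\omega(X,Z)r(Y,U)+\omega(X,U)r(Y,Z)-\omega(Y,Z)r(X,U)-\omega(Y,U)r(X,Z)$$
with symmetric $r$. A connection whose curvature lies in $\mathcal E$ at every point is *of Ricci type*.

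**(B)** (Cahen, Gutt, Schwachhöfer [11, Theorem 4.3].) An analytic symplectic manifold with an analytic connection of Ricci type is locally isomorphic to the following model, for some $A\in sp(2m+2,\mathbf R)$. The manifold is a local orbit space of the flow $e^{\tau A}$ on $\Sigma$. A tangent vector $X$ has a unique lift $\bar X\in T_v\Sigma$ with $\Omega(v,\bar X)=0$. The form and the connection are given by
$$\omega(X,Y)=\Omega(\bar X,\bar Y),\qquad \overline{\mathcal D_XY}=D_{\bar X}\bar Y-\Omega(A\bar X,\bar Y)\,v+\Omega(\bar X,\bar Y)\,Av.\tag{4}$$

The isomorphism in (B) is linear in normal coordinates, so it is analytic.

**Proof of Theorem 1.** The implication **(2) ⇒ (1)** is Lemma 3. The description of the exact indices follows directly from equation (1).

**(1) ⇒ (2).** The curvature tensor of $\mathcal D$ vanishes when all four arguments are tangent to a totally geodesic Lagrangian submanifold. So at every point it vanishes on an open set of Lagrangian planes. The Lagrangian Grassmannian is a connected analytic manifold, so the tensor vanishes on all Lagrangian planes.

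The tensors with this property form an invariant subspace containing $\mathcal E$. This subspace does not contain $(dx_1\wedge dx_2)\otimes dx_1\otimes dx_1$, which has the symmetries listed in (A). Hence it equals $\mathcal E$, and $\mathcal D$ is of Ricci type.

By (B), identify a small ball in $M$ with the model, and choose an analytic section $\psi$ from the ball to $\Sigma$. The vector $Av$ is $\Omega$-orthogonal to $T_v\Sigma$, so $d\,\Omega(\psi,d\psi)=2\omega=d(y\,dx)$. Therefore $\Omega(\psi,d\psi)=y\,dx+d\chi$ for some analytic function $\chi$. Then
$$\Phi=e^{(\log p_n-\chi(\xi))A}\,\psi(\xi)$$
is a canonical chart.

Let $\Lambda$ be a Lagrangian subspace. Vectors tangent to $\Lambda\cap\Sigma$ satisfy $\Omega(v,\bar X)=0$, so they are lifts. For two such vector fields, the right side of the second equation in (4) lies in $\Lambda$. Hence $\Lambda\cap\Sigma$ projects to a totally geodesic submanifold of $M$.

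A germ of a totally geodesic submanifold is determined by its tangent plane. So every exact index of $I$ coincides with the index of Lemma 3 that has the same 2-jet, and $I_\Phi$ is exact for it. By Lemma 2, $I=I_\Phi$. ∎

**Corollary 1.** *For $n\ge3$, every superlative formula passes the time reversal test $I(w,w')I(w',w)=1$. Its exact indices depend locally on exactly $n(n+1)/2$ parameters.*

Indeed, equation (1) is preserved when $w,w'$ are exchanged and $\tau$ changes sign. The number $n(n+1)/2$ is the dimension of the Lagrangian Grassmannian.

## 4. Afriat–Varian theorem for index formulas

Recall [1] that statistics $\{p^t,q^t\}$ are rationalizable by a homogeneous concave utility function if and only if the system
$$\lambda_t\,p^tq^t\le\lambda_\tau\,p^\tau q^t,\qquad\lambda_t>0$$
is consistent. The numbers $1/\lambda_t$ are the price levels. For two observations, consistency means $\Pi\le L$, and $(1,1/I)$ is a solution exactly when $\Pi\le I\le L$.

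**Theorem 2 (Consistent Formulas).** *Let $I$ be a formula and $n\ge3$. The following statements are equivalent.*

1. *$I$ is superlative, and $(1,1/I)$ solves the Afriat–Varian system for every rationalizable pair of observations.*
2. *$I$ is superlative, and $I=L$ whenever $L=\Pi$.*
3. *$I$ is the positive root of*
$$\frac LI-1=\frac{\alpha(p'/I)\,\beta(q)}{\alpha(p)\,\beta(q'/J)}\left(\frac I\Pi-1\right),\qquad J=\frac{p'q'}{I\,pq}.\tag{5}$$
*Here either $\alpha=1$ or $\alpha(p)=bp$, and either $\beta=1$ or $\beta(q)=cq$, with fixed nonzero vectors $b,c\ge0$.*

The choice $\alpha=\beta=1$ is Fisher's formula. The two choices with exactly one linear function correspond to the normalized quadratic forms [7].

The fraction in (5) has the form $\kappa I^{-j}$, with $\kappa>0$ independent of $I$ and $j\in\{0,1,2\}$. After clearing denominators, (5) is linear if $j=1$. Otherwise it is quadratic with a negative product of roots. In each case there is a unique positive root. This root is simple and has the required homogeneity, so it is a formula. It lies between $\Pi$ and $L$, because the two sides of (5) have the same sign.

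In this section we use affine coordinates in place of logarithmic ones:
$$x_i=p_i/p_n,\qquad z=f(x)=P(x,1),\qquad y=\nabla f(x).$$
Then $\nabla P=(y,z-xy)$. The point $(x,z,y)$ ranges over the connected domain $\mathcal U=\{x>0,\ y>0,\ z>xy\}$, and $S=D^2f$ is an arbitrary negative definite matrix.

**Lemma 4 (Quadrics).** *Fix $\alpha,\beta$ as in the theorem. Put $\ell=z$ if $\alpha=1$, and $\ell=b\,(x,1)$ otherwise. Put $\ell^*=\beta(y,z-xy)$. Then every 2-jet belongs to an index that is exact for (5) and satisfies*
$$f_{ijl}=S_{ij}\gamma_l+S_{jl}\gamma_i+S_{li}\gamma_j,\tag{6}$$
*where $\gamma$ is the gradient of $\log(\ell^*/\ell)$ along the graph of $f$.*

**Proof.** Consider the vector $X=(z,x,1)\in\mathbf R^{n+1}$ and the covector $\Xi=(-1,y,z-xy)$. We can write $\ell=\mathbf bX$ and $\ell^*=\Xi\mathbf c$ with a fixed covector $\mathbf b$ and a fixed vector $\mathbf c$. Put $\mu=\ell/\ell^*$. The kernel of $\Xi$ has the basis $X$, $X_i=(y_i,e_i,0)$, and it does not contain $\mathbf c$.

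Using the values of these objects at the given jet, define a symmetric bilinear form $G$ by
$$G(X,X)=G(X,X_i)=0,\qquad G(X_i,X_j)=\mu S_{ij},\qquad G(\mathbf c,\cdot)=\mathbf b .$$
Then $G(X,\cdot)=\mu\Xi$ at the base point. So near this point the quadric $G(X,X)=0$ is a graph $z=f(x)$ with the prescribed value and gradient.

At every point of the graph, $G(X,\cdot)$ annihilates $X$ and all $X_i$, so it is proportional to $\Xi$. Evaluating on $\mathbf c$ gives $G(X,\cdot)=\mu\Xi$ along the whole graph. Let $e_0=(1,0,0)$. Differentiation gives
$$G(X_i,X_j)=\mu f_{ij},\qquad G(X_j,e_0)=-\partial_j\mu .$$
The first identity shows that $f$ has the prescribed Hessian. Differentiating it once more and using the second identity gives (6) with $\gamma=-\nabla\log\mu$.

For two points of the graph, the symmetry of $G$ gives $\mu\,\Xi X'=\mu'\,\Xi'X$. For the corresponding points of $\Gamma_P$, where $p=(x,1)/z$, this reads
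$$\frac{qp'-1}{\alpha(p')\beta(q)}=\frac{q'p-1}{\alpha(p)\beta(q')}.$$
This is (5) with $I=J=1$. ∎

**Proof of Theorem 2.** The implication **(3) ⇒ (1)** follows from Lemma 4 and the position of the root. The implication **(1) ⇒ (2)** is immediate.

**(2) ⇒ (3).** We show that the exact indices satisfy a system of the form (6), and then determine $\gamma$.

*Step 1. The system.* Fix $(x,z,y)$. Put $p=(x,1)$, $q=(y,z-xy)$, $p'=(x+h,1)$ and $q'=(y+k,\ z'-(x+h)(y+k))$. Consider $z'=zI(p,q,p',q')$ as an equation for $z'$. By Lemma 1, on the diagonal $I=1$ and the derivative of $I$ in $q'$ vanishes. So for small $h,k$ there is a unique solution near $z$, and it is analytic:
$$z'=z+(y+k/2)h+\tilde E(x,z,y;h,k).$$
Exact indices satisfy (2) with $\tilde E$ in place of $E$. As in Lemma 1, $\tilde E$ starts with terms of degree three, and $D^3f(h,h,h)=-12\tilde E_3(h,Sh)$.

Suppose that $hk=0$, and take $z'=z+yh$. Then $pq=pq'=z$ and $p'q=p'q'=z'$. So $L=\Pi=z'/z$, and by assumption $I=z'/z$. Thus $\tilde E$, and hence $\tilde E_3$, vanishes on the cone $hk=0$.

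The quadratic form $hk$ is irreducible and indefinite, so it divides $\tilde E_3$:
$$-12\tilde E_3=3(hk)(uh+vk).$$
Here $u,v$ are analytic vector functions on $\mathcal U$. Therefore all exact indices satisfy (6) with $\gamma=u+Sv$.

*Step 2. Compatibility.* Along an exact $f$ put $N_{lr}=\partial_r\gamma_l-\gamma_l\gamma_r$. Differentiating (6) and substituting (6) into the result gives
$$f_{ijlr}=S_{ij}N_{lr}+S_{jl}N_{ir}+S_{li}N_{jr}+2\sum S_{\cdot\cdot}\gamma_\cdot\gamma_\cdot .$$
The last sum runs over the six ways to assign two of the four indices to $S$, so it is totally symmetric. Subtract the same identity with $l$ and $r$ exchanged. Contraction with $(S^{-1})_{ij}$ gives $(m+2)(N_{lr}-N_{rl})=0$. Contraction with $(S^{-1})_{jl}$ then gives $mN=\operatorname{tr}(S^{-1}N)\,S$. So $N$ is proportional to $S$.

Put $\delta_r=\partial/\partial x_r+y_r\,\partial/\partial z$. Let $\delta u$ and $u_y$ be the matrices with $(l,r)$ entries $\delta_ru_l$ and $\partial u_l/\partial y_r$, and use the same notation for $v$. The chain rule and (6) give
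$$N=(\delta u-uu^T)+(u_yS+S\,\delta v)+S(v_y+vv^T)S+(\gamma v)S .$$
At a fixed point of $\mathcal U$, the matrix $S$ runs over an open cone. Proportionality to $S$ is a polynomial identity, so it holds separately for the first three terms, which have degrees $0,1,2$ in $S$.

Since $m\ge2$, no nonzero matrix is proportional to every $S$, or to every $S^{-1}$. Hence $\delta u=uu^T$ and $v_y=-vv^T$.

For the term of degree one, take $S$ to be minus the identity. This shows that $u_y+\delta v$ is a scalar matrix. Then $u_yS-Su_y$ is proportional to $S$ for every $S$. Multiplying by $S^{-1}$ and taking the trace shows that it is zero. So $u_y$ commutes with all symmetric matrices and is scalar. We have obtained
$$\delta u=uu^T,\qquad u_y\text{ is scalar};\tag{7}$$
$$v_y=-vv^T,\qquad \delta v\text{ is scalar}.\tag{8}$$

*Step 3. Integration.* Work in a small box in $\mathcal U$. Since $u_y$ is scalar, $u_l$ depends on $y$ only through $y_l$. Since $m\ge2$, the common derivative $\partial u_l/\partial y_l$ does not depend on $y$ at all. So $u_l=\eta_l+y_l\eta_0$, where $\eta=\sum\eta_l\,dx_l+\eta_0\,dz$ is a form on the space of $(x,z)$.

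The first equation in (7) says that the bilinear form $D\eta-\eta\otimes\eta$ vanishes on each pair of vectors $\delta_r,\delta_l$, for an open set of $y$. Comparing coefficients in $y$, first for $r\ne l$ and then for $r=l$, gives $D\eta=\eta\otimes\eta$. So $\eta$ is closed. Write $\eta=-d\ell/\ell$. The equation becomes $D^2\ell=0$, so $\ell$ is an affine function of $(x,z)$.

The Legendre substitution $(x,z,y)\mapsto(y,xy-z,x)$ exchanges $\delta_r$ and $\partial/\partial y_r$. It turns (8) into (7) for $-v$. So there is also a nonzero affine function $\ell^*$ of $q=(y,z-xy)$ such that
$$\ell\,u_l=-\delta_l\ell,\qquad \ell^*v_l=\partial\ell^*/\partial y_l .\tag{9}$$
By analyticity, (9) holds throughout $\mathcal U$. The functions $u,v$ determine $\ell,\ell^*$ up to constant factors.

*Step 4. Homogeneity and signs.* If $f$ is exact, then so is $\lambda f$ for $\lambda>0$, and it has the same $\gamma$. Hence the substitution $(z,y)\mapsto(\lambda z,\lambda y)$ preserves $u$ and divides $v$ by $\lambda$. By (9), it multiplies $\ell$ and $\ell^*$ by constants. So, up to factors, $\ell=z$ or $\ell=b\,(x,1)$, and $\ell^*=1$ or $\ell^*=cq$.

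If $b\,(x,1)$ vanished at a point of $\mathcal U$, then (9) would give $b_1=\dots=b_m=0$, and so $b=0$. If $cq$ vanished at a point of $\mathcal U$, then (9) would give $c_l=c_nx_l$ there. Then $0=cq=c_nz$, and so $c=0$. Thus neither function vanishes, and after a change of sign $b,c\ge0$.

Since $\delta_r\ell^*=0$, equations (9) say that $\gamma=u+Sv$ is the gradient of $\log(\ell^*/\ell)$ along $f$. So the exact indices of $I$ and the quadrics of Lemma 4 solve the same system (6). A solution of this system is determined by its 2-jet, so the two families coincide. By Lemma 2, $I$ is the root of (5). ∎

A *change of units* replaces $p_i,q_i$ by $\lambda_ip_i,\ q_i/\lambda_i$ in both observations.

**Corollary 2.** *For $n\ge3$, Fisher's formula is the only superlative formula that lies between the Paasche and Laspeyres numbers and is invariant under changes of units and permutations of goods.*

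**Proof.** The formula determines $u,v$, and hence determines $\alpha,\beta$ up to factors. Changes of units and permutations act on $b$ and $c$ by positive diagonal matrices and permutation matrices. No ray is invariant under both groups. So $\alpha=\beta=1$. ∎

## 5. Classification theorem

We now drop the Afriat–Varian system and keep only the requirement that the description of the goods be irrelevant.

**Definition 3.** A *universal formula* is a sequence of formulas, one for each $n\ge2$, whose value is unchanged by changes of units, permutations of goods, and splitting. A *splitting* replaces a good by two goods that have its price and the fractions $\lambda$ and $1-\lambda$ of its quantity, with the same $\lambda\in(0,1)$ in both observations.

For real $t$ put
$$d_i=\log\frac{p_i'}{p_i}+t\log\frac{s_i'}{s_i},\qquad \bar s_i=\frac{s_i+s_i'}2,\qquad \nu_i=\frac{\sqrt{s_is_i'}}{\sum_j\sqrt{s_js_j'}} .$$
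Define, for $r>0$,
$$T_t=e^{\bar sd},\qquad W_{0,t}=e^{\nu d},\qquad W_{r,t}=\left(\frac{\sum_i\nu_ie^{rd_i/2}}{\sum_i\nu_ie^{-rd_i/2}}\right)^{1/r}.$$
All these formulas are universal.

**Theorem 3 (Universal Formulas).** *For a universal formula $I$ the following statements are equivalent.*

1. *$I$ is superlative for every $n$.*
2. *$I=T_t$ or $I=W_{r,t}$ for some $t\in\mathbf R$ and $r\ge0$.*

The classical formulas occupy the following places in this list.

| Formula | Place |
|---|---|
| Fisher | $W_{2,-1/2}$ |
| Walsh | $W_{1,0}$ |
| geometric Walsh | $W_{0,0}$ |
| Törnqvist, implicit Törnqvist | $T_0$, $T_{-1}$ |
| quadratic mean of order $r\neq0$ | $W_{\lvert r\rvert,\,-1/r}$ |
| implicit quadratic mean of order $r\ne0$ | $W_{\lvert r\rvert,\,1/r-1}$ |

**Proof. (2) ⇒ (1).** The map $p_i\mapsto p_is_i^t$, $q_i\mapsto q_is_i^{-t}$ preserves the shares and commutes with the flow. It also preserves $\theta$, because $\sum s_i\,d\log s_i=0$. Composition with it takes canonical charts to canonical charts. By Lemma 3, it therefore suffices to give charts for $t=0$.

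For $W_{r,0}$ with $r>0$ and for $W_{0,0}$, take respectively
$$\Phi=\frac1{\sqrt r}\left(\sqrt s\,p^{r/2},\ \sqrt s\,p^{-r/2}\right),\qquad \Phi=\left(\sqrt s\,\log p,\ \sqrt s\right),$$
where the operations are componentwise. For $T_0$, in the coordinates of Section 3, take
$$\Phi=\tfrac1{\sqrt2}\big((x,\ xy+2\log p_n),\ (y,1)\big).$$
In each case the flow acts by linear symplectic maps, and $\Omega(\Phi,d\Phi)=\theta$. Equation (1) becomes, respectively,
$$\sum\nu_i\sinh\frac{r(d_i-\tau)}2=0,\qquad \nu d=\tau,\qquad \bar sd=\tau .$$
Their roots are the logarithms of the required formulas.

**(1) ⇒ (2).** *Step 1. Form of the cubic term.* Now let $h_i=\log(p_i'/p_i)$ for all $i\le n$. Write $\langle g\rangle=\sum s_ig_i$; inside these brackets, and in Step 2, vectors are multiplied componentwise. In this notation $E=\log I-\bar sh$.

By invariance under changes of units, the cubic term depends on the base observation only through $s$. It is a cubic form in the two vectors of zero mean
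$$a=h-\langle h\rangle,\qquad \sigma_i=(s_i'-s_i)/s_i .$$

For equal shares, this form is a symmetric function of the pairs $(a_i,\sigma_i)$. It is therefore a polynomial in the power sums $\sum_i a_i^j\sigma_i^l$. The power sums of degree one vanish, so the form equals $\langle\varphi_n(a,\sigma)\rangle$ for a binary cubic $\varphi_n$. For $n\ge3$ this cubic is unique, as one sees by taking the pairs $2V,-V,-V,0,\dots,0$.

Splitting repeats a pair $(a_i,\sigma_i)$ and does not change $E$. Hence $\varphi_n=\varphi_{nN}=\varphi_N$ for all $n,N\ge3$. Any rational shares can be split into equal ones. By continuity, for all $n$ and $s$,
$$K=\langle\varphi(a,\sigma)\rangle,\qquad \varphi=c_0a^3+3c_1a^2\sigma+3c_2a\sigma^2+c_3\sigma^3,\tag{10}$$
with constant coefficients.

*Step 2. Compatibility.* Fix any $n\ge3$. Let $F=\log P$ be an exact index, regarded as a function of the $n$ logarithms of prices. Then $s=\nabla F$. Put $(Hh)_i=(D^2F\,h)_i/s_i$.

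The operator $H$ is self-adjoint for the product $\langle gh\rangle$ and annihilates constant vectors. At the base point it can be any such operator whose eigenvalues are less than one.

Put $V_h=(h-\langle h\rangle,Hh)$, a vector of $n$ pairs. Equation (3) reads
$$D^3F(h_1,h_2,h_3)=\langle\varphi(V_{h_1},V_{h_2},V_{h_3})\rangle .\tag{11}$$
For constant vectors $g,h$ we have $\partial_gs=s\,Hg$ and
$$\partial_gV_h=\partial_hV_g=\big(-\langle hHg\rangle,\ Z(g,h)-(Hg)(Hh)\big),$$
where $Z(g,h)_i=D^3F(g,h,e_i)/s_i$. Let $\varepsilon_1,\varepsilon_2$ be the standard basis of $\mathbf R^2$. By (11),
$$Z(g,h)=\varphi(V_g,V_h,\varepsilon_1)-\langle\varphi(V_g,V_h,\varepsilon_1)\rangle+H\varphi(V_g,V_h,\varepsilon_2).$$

Choose a vector $a$ taking exactly the values $-1,0,2$, and shares with $\langle a\rangle=0$. Then $a^3$ is not a linear combination of $1$ and $a$. Let $b$ be its component orthogonal to both. Thus
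$$\langle b\rangle=\langle ab\rangle=0,\qquad\langle a^3b\rangle>0 .$$
Choose $H$ with $Ha=\lambda a$ and $Hb=\mu b$, where $\lambda\ne\mu$ are less than one. Put $e=(1,\lambda)$, $e'=(1,\mu)$ and
$$B=\varphi(e,\cdot,\cdot)=\begin{pmatrix}c_0+c_1\lambda&c_1+c_2\lambda\\ c_1+c_2\lambda&c_2+c_3\lambda\end{pmatrix}.$$
Write $Be=(B_1,B_2)$ and $Be'=(B_1',B_2')$. At the base point $V_a=ae$, $V_b=be'$, and
$$\partial_bV_a=\big(0,\ (B_1'-\lambda\mu)ab+B_2'H(ab)\big),$$
$$\partial_aV_a=\big(0,\ (B_1-\lambda^2)a^2+B_2H(a^2)\big)+\text{a pair independent of }i.$$

Equality of mixed derivatives gives $\partial_bD^3F(a,a,a)=\partial_aD^3F(a,a,b)$. By (11), this means
$$\big\langle\mu b\,\varphi(V_a,V_a,V_a)-\lambda a\,\varphi(V_a,V_a,V_b)\big\rangle+2\big\langle\varphi(V_a,V_a,\partial_bV_a)-\varphi(V_a,V_b,\partial_aV_a)\big\rangle=0 .$$
The pair independent of $i$ contributes nothing, since $\langle ab\rangle=0$. The terms containing $H$ cancel, since $H$ is self-adjoint. Dividing by $\langle a^3b\rangle$ leaves
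$$(\mu-\lambda)B_1+2B_2(B_1'-\lambda\mu)-2B_2'(B_1-\lambda^2)=0 .$$
Here
$$B_1B_2'-B_2B_1'=(\mu-\lambda)\det B,\qquad \mu B_2-\lambda B_2'=(\mu-\lambda)(c_1+c_2\lambda).$$
Since $B_1=c_0+2c_1\lambda+c_2\lambda^2$, we obtain $c_0-c_2\lambda^2=2\det B$ for all $\lambda<1$. That is,
$$c_0=2(c_0c_2-c_1^2),\qquad c_0c_3=c_1c_2,\qquad c_2=2(c_2^2-c_1c_3).\tag{12}$$

If $c_0\ne0$, put $t=c_1/c_0$. Then $c_2=\frac12+c_0t^2$ and $c_3=tc_2$. If $c_0=0$, then $c_1=0$, $c_2\in\{0,\frac12\}$, and $c_3$ is arbitrary. In all cases there is a real $t$ such that
$$\varphi=-t\sigma^3\qquad\text{or}\qquad\varphi=c_0(a+t\sigma)^3+\tfrac32a\sigma^2+\tfrac t2\sigma^3 .\tag{13}$$

*Step 3. Identification.* Return to the variables $a,\sigma$ of Step 1, and put $\rho_i=\log(s_i'/s_i)$. Then
$$s_i'-s_i=2\bar s_i\tanh(\rho_i/2),\qquad \sqrt{s_is_i'}=\bar s_i/\cosh(\rho_i/2).$$
Up to terms of order four, these identities give
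$$\bar s\rho=\tfrac1{12}\langle\sigma^3\rangle,\qquad \nu d-\bar sd=-\tfrac18\langle\sigma^2(a+t\sigma)\rangle .$$
To the same order, the expansion in cumulants gives
$$\log W_{r,t}-\nu d=\tfrac{r^2}{24}\langle(a+t\sigma)^3\rangle .$$
Hence $T_t$ has the first cubic in (13), and $W_{r,t}$ has the second with $c_0=-r^2/2$. By Lemma 2, this settles all cases with $c_0\le0$.

Suppose that $c_0=r^2/2>0$. Take the canonical chart
$$\Phi=\sqrt{2/r}\,\big(\sqrt s\,\sin(\tfrac r2\log p),\ \sqrt s\,\cos(\tfrac r2\log p)\big)$$
and compose it with $p_i\mapsto p_is_i^t$, $q_i\mapsto q_is_i^{-t}$. Its local formula is $W_{r,t}$ with $r$ replaced by $\mathrm ir$, so it has the same cubic term as $I$. By Lemmas 2 and 3,
$$\sum_j\nu_j\sin\frac{r(d_j-\log I)}2=0$$
near the diagonal. By analyticity this holds everywhere.

Take $n=2$, $s'=s$ and $d=(0,2\psi/r)$. Then $s_1+s_2e^{\mathrm i\psi}$ is always a real multiple of $e^{\mathrm ir(\log I)/2}$. But in every neighborhood of the point $s_1=\frac12$, $\psi=\pi$, it takes nonzero values of all arguments. This contradicts the continuity of $I$. ∎

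The Sato–Vartia formula [12] is the geometric mean of the price ratios with weights proportional to $(s_i'-s_i)/\rho_i$. It is exact for all CES indices and agrees with every superlative formula to the second order.

**Corollary 3.** *The Sato–Vartia formula is not superlative for any $n\ge3$.*

**Proof.** Its weights are proportional to $\bar s_i(1-\rho_i^2/12+\cdots)$. So its cubic term is (10) with $\varphi=a\sigma^2$. Step 2 uses only (10) and one value $n\ge3$. The coefficients $c_2=\frac13$, $c_0=c_1=c_3=0$ violate (12). ∎

**Remark 1.** Exchanging prices and quantities replaces $d$ by $\log(p'q'/pq)$ minus the vector $d$ formed with the parameter $-1-t$. So a universal superlative formula passes Fisher's factor reversal test,
$$I(p,q,p',q')\,I(q,p,q',p')=p'q'/pq,$$
exactly when $t=-\frac12$. Every $r\ge0$ is allowed. Thus this test does not single out Fisher's formula, while the Afriat–Varian system does.

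**Remark 2.** The hypotheses play the following roles.

- *Three goods.* For $n=2$ the CES indices realize every 2-jet and every pair of observations with $\Pi<L$. So the Sato–Vartia formula satisfies statement 1 of Theorem 2 and both invariance requirements, and that theorem fails.
- *Splitting.* One may replace $\log p_i$ by $\log p_i+\partial\Psi(s)/\partial s_i$ for any symmetric analytic $\Psi$ that is homogeneous of degree one. This preserves $\theta$. So without the splitting requirement, the list in Theorem 3 would contain an arbitrary function.
- *Analyticity.* Exactness says nothing about pairs with $L<\Pi$. Some assumption of this kind is needed to determine a formula there.

## Acknowledgements

Lemma 3 extends the quadratic identities of Diewert and Lau [4, 5, 6] to changes of variables that mix prices and quantities. The model in (B) is due to P. Baguis and M. Cahen (see [11]). The use of quadrics in Lemma 4 was suggested by the classical Maschke–Pick–Berwald theorem, which characterizes them by a condition of the form (6). The splitting argument in Section 5 follows N. Chentsov's method for invariant tensors on the simplex [13].
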